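Claude

*Autonomous unpublished manuscript*

UDC 519.856

# ON THE BEST POSSIBLE ACCURACY IN MINIMIZING A PROBABILITY FUNCTION FROM A SAMPLE

**1.** A basic task of stochastic programming is to make a probability of failure small. Let ξ be a random vector in $R^s$ with unknown density $p$, let $f:R^n\times R^s\to R^1$, and put
$$w(x,t)=P\{f(x,\xi)<t\},\qquad v(x)=w(x,0).$$
A minimum point $x^*$ of $v$ is to be estimated from independent realizations $\xi_1,\dots,\xi_k$. E. Tamm [1] proposed to minimize
$$v_k(x)=\frac1k\sum_{i=1}^k M\Big(-\frac{f(x,\xi_i)}{h_k}\Big),\tag{1}$$
where $M$ is a smoothed step function. She obtained consistency under assumptions that include a bound on the mixed derivative $w^{(4)}_{xxtt}$. The attainable accuracy was left open.

Rates are known in related settings. Without smoothing, the typical rate is $k^{-1/3}$ [2]. In binary response models, smoothing of type (1) gives $k^{-\beta/(2\beta+1)}$, which is optimal when the conditional densities given the covariates have smoothness β [3, 4]. For general $f$, the bias and variance bounds of [5, Theorem 2] give $k^{-2/5}$ for the gradient, provided that the joint density of $(f,f'_x)$ is twice differentiable in its first argument. Thus these improvements assume more than smoothness of the distribution of $f(x,\xi)$. One can also smooth in $x$ [6, 7]. Minimax rates for coupled finite differences and objectives with Lipschitz Hessian were recently found in [8].

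In this paper $n$ is fixed and $v$ is strongly convex on a known ball. We assume uniform Hölder bounds with three known exponents: $\gamma>0$ for the paths $f(\cdot,\xi)$, $a\ge2$ for $v$, and $b\ge1$ for the distribution functions $w(x,\cdot)$. We prove that the minimax error has the exact order $k^{-1/(2+\rho)}$, where
$$\rho=\max(\rho_1,\rho_2),\qquad \rho_1=\frac1{\max(a,b)-1},\qquad \rho_2=\frac{\min(\gamma,a/b)+2-2\gamma}{a-1}.\tag{2}$$
Here and below, lower bounds require the Hölder constant to be large enough and the convexity constant small enough.

For $b\le a$ the exponent does not depend on $b$, and for $b\le a=3$, $\gamma\le1$ it agrees with [8]. The main case is $b>a$. There the kernel rate $k^{-(b-1)/(2b-1)}$ is attainable without conditional smoothness if and only if
$$\gamma\ge1+\sigma_*,\qquad \sigma_*=\frac{b-a}{2b(b-1)}\le\frac32-\sqrt2 .$$
So Lipschitz paths never suffice, while $\gamma=1.086$ always does.

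We also prove the following.

- For $1<\gamma\le a<b$, every method that evaluates $f$ and $f'_x$ at one point per realization loses a power of $k$. Two points suffice for the optimal rate.
- Under a uniform version of the mixed-derivative assumption of [1], and for $\gamma>1$, the minimax error has order $k^{-3/7}$.
- For $n=1$, the global minimizer of (1) on the ball loses a power of $k$ in both of these settings (in the second, for $\gamma\le2$). This holds for every compactly supported $C^1$ kernel $M'$ and all nonrandom $h_k\le1$.

**2.** Let $U$ and $V$ be the closed balls of radii 1 and 2 about the origin of $R^n$. For $\alpha>0$ and $l=\lceil\alpha\rceil-1$, the norm $\|\varphi\|_\alpha$ is the sum of the suprema of the derivatives of order at most $l$ and the $(\alpha-l)$-Hölder constants of those of order $l$. We shall often use the following elementary fact.

(H) If $0<r\le1$ and the derivatives of φ of order $j$ are $O(r^{\alpha-j})$ for $0\le j\le\lceil\alpha\rceil$, then $\|\varphi\|_\alpha=O(1)$.

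Our smoothness assumptions are these.

B1. $\|f(\cdot,\xi)-f(0,\xi)\|_\gamma\le L$ on $V$, with probability one.

B2. $\|w(x,\cdot)\|_b\le L$ on $R^1$ for every $x\in V$.

B3. $\|v\|_a\le L$ on $V$.

The letter $C$ denotes constants depending only on $n$, the parameters in the assumptions, and the fixed auxiliary functions.

Choose $M\in C^\infty$, equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$, with $\int z^jM'(z)\,dz=0$ for $1\le j<b$. Choose $K\in C^\infty(R^n)$, supported in $U$, with integral 1 and vanishing moments of orders $1\le j<a$. Put
$$\varphi_h(x)=M(-f(x,\xi)/h),\qquad A_\delta\varphi(x)=\int K(z)\varphi(x-\delta z)\,dz .$$
Fubini's theorem, Taylor's formula and B2 give, on $V$,
$$E\varphi_h(x)=\int M'(z)w(x,-hz)\,dz,\qquad |E\varphi_h-v|\le Ch^b,\qquad P\{|f(x,\xi)|\le r\}\le Cr.\tag{3}$$
For every bounded measurable φ,
$$(A_\delta\varphi)'(x)=\frac1\delta\int K'(z)\,[\varphi(x-\delta z)-\varphi(x)]\,dz.\tag{4}$$

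**Lemma 1.** *Let B1 and B2 hold with $\gamma>1$, and let $0<\sigma\le\min(\gamma-1,1)$. If $x,\bar x\in V$ and $\|x-\bar x\|\le r\le h\le1$, then*
$$E\|\varphi_h'(x)\|^2\le \frac Ch,\qquad E\|\varphi_h'(x)-\varphi_h'(\bar x)\|^2\le \frac Ch\Big(\frac rh+r^\sigma\Big)^2 .$$

Proof. We have $\varphi_h'=-h^{-1}M'(-f/h)f'_x$. By B1, its norm is at most $C/h$ and its increment is at most $Ch^{-1}(r/h+r^\sigma)$. It vanishes at both points unless $|f(x,\xi)|\le Ch$. By (3), this event has probability at most $Ch$. ∎

The construction in the next lemma borrows the telescoping of Smolyak [9] and of multilevel Monte Carlo [10]. The difference of two successive smoothings has a very small mean, so its local average in $x$ can be subtracted at little cost in bias. By Lemma 1, the subtraction removes most of the variance of its gradient.

**Lemma 2.** *Let B1–B3 hold. For every sufficiently small $\varepsilon>0$ one can compute from the single path $f(\cdot,\xi)$ a differentiable function Φ such that, on $U$,*
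$$\|E\Phi'(x)-v'(x)\|\le C\varepsilon,\qquad E\|\Phi'(x)\|^2\le C\varepsilon^{-\rho}.$$

Proof. Put
$$\delta=\varepsilon^{1/(a-1)},\qquad g=\delta^{a/b}.\tag{5}$$
By B3, $\|(A_\delta v)'-v'\|\le C\delta^{a-1}$. Together with (3) and (4), this gives
$$\|E(A_\delta\varphi_h)'-v'\|\le C(\delta^{a-1}+g^b/\delta)\le C\varepsilon\qquad\text{for all }h\le g.\tag{6}$$

*Case 1: $\gamma\le1$ or $b\le a$.* Take $\Phi=A_\delta\varphi_g$. Put $\bar\gamma=\min(\gamma,1)$ and $r=\max(g,\delta^{\bar\gamma})$. For $z\in U$ we have
$$|\varphi_g(x-\delta z)-\varphi_g(x)|\le C\min(1,\delta^{\bar\gamma}/g)=C\delta^{\bar\gamma}/r,$$
and this difference vanishes unless $|f(x,\xi)|\le Cr$. By (3) and (4),
$$E\|\Phi'\|^2\le C\delta^{2\bar\gamma-2}/r .$$
The right side equals $C\varepsilon^{-\rho_2}$ if $\gamma\le1$, and $C\varepsilon^{-\rho_1}$ if $\gamma>1$, $b\le a$.

*Case 2: $\gamma>1$ and $b>a$.* Put $\sigma=\min(\gamma-1,\sigma_*)$. Then (2) becomes
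$$\rho=\frac{a/b-2\sigma}{a-1}.\tag{7}$$
Since $\sigma_*<1/(2b)$, we can fix λ with $b<\lambda<1/(2\sigma)$. Let $h_j=2^{-j}\varepsilon^{1/(b-1)}$. As $h_0>g$, there is $J\ge1$ with $g/2<h_J\le g$. For $1\le j\le J$ put
$$d_j=\varphi_{h_j}-\varphi_{h_{j-1}},\qquad \delta_j=\min\{4^{-j}h_0,\ \delta(h_j/g)^\lambda\}\le h_j ,$$
and define
$$\Phi=A_\delta\Big[\varphi_{h_0}+\sum_{j=1}^J(d_j-A_{\delta_j}d_j)\Big].\tag{8}$$
For small ε and $x\in U$, only points of $V$ are involved.

The bracket in (8) equals $\varphi_{h_J}-\sum_jA_{\delta_j}d_j$, and $|Ed_j|\le Ch_j^b$ by (3). Hence, by (4) and (6), the bias of $\Phi'$ is at most $C\varepsilon+C\sum_j h_j^b/\delta_j$. Since $b>2$, $\lambda>b$ and $h_j/g>2^{J-j-1}$,
$$\sum_j\frac{h_j^b}{\delta_j}\le h_0^{b-1}\sum_j2^{-j(b-2)}+\frac{g^b}\delta\sum_j\Big(\frac{h_j}g\Big)^{b-\lambda}\le C\varepsilon .$$

For the second moment, put $\kappa_j=h_j^{-1/2}(\delta_j/h_j+\delta_j^\sigma)$ and write
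$$(d_j-A_{\delta_j}d_j)'(x)=\int K(z)\,[d_j'(x)-d_j'(x-\delta_jz)]\,dz .$$
Lemma 1 and Minkowski's inequality give $(E\|\Phi'\|^2)^{1/2}\le C(h_0^{-1/2}+\sum_j\kappa_j)$. We have $h_0^{-1}=\varepsilon^{-\rho_1}\le\varepsilon^{-\rho}$, and $\delta^{2\sigma}/g=\varepsilon^{-\rho}$ by (7). Since $\lambda\sigma<1/2$,
$$\sum_j\kappa_j\le h_0^{-1/2}\sum_j2^{-j/2}+\frac{\delta^\sigma}{g^{1/2}}\sum_j\Big(\frac{h_j}g\Big)^{\lambda\sigma-1/2}\le C\varepsilon^{-\rho/2}.\tag{9}$$
This gives the second bound. ∎

**Corollary.** *Under B1–B3, take $\varepsilon=k^{-1/(2+\rho)}$. For large $k$, the average of $k$ independent copies of $\Phi'(x)$ estimates $v'(x)$, $x\in U$, with root mean square error at most $Ck^{-1/(2+\rho)}$.*

The assumptions A4 and A5 of [1] have the following uniform version.

B4. All derivatives of $w$ of order at most two in $x$ and at most two in $t$ are continuous and bounded by $L$ on $V\times R^1$.

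This implies B2 with $b=2$ and another constant, so $M$ may be a symmetric distribution function. We combine the two smoothings in a Boolean sum, a device from blending interpolation [11].

**Lemma 3.** *Let B1 with $\gamma>1$ and B4 hold. Put $\chi(x)=1\{f(x,\xi)<0\}$ and*
$$\Phi=\varphi_h+A_h(\chi-\varphi_h),\qquad 0<h<1.$$
*Then $\|E\Phi'-v'\|\le Ch^3$ and $E\|\Phi'\|^2\le C/h$ on $U$.*

Proof. Let $R=v-E\varphi_h$. By (3),
$$R''(x)=\int M'(z)\,[w''_{xx}(x,0)-w''_{xx}(x,-hz)]\,dz .$$
Since $\int zM'(z)\,dz=0$, B4 gives $\|R''\|\le Ch^2$. Therefore $\|E\Phi'-v'\|=\|A_hR'-R'\|\le Ch^3$.

The bounded function $\chi-\varphi_h$ vanishes on the ball $x+hU$ unless $|f(x,\xi)|\le Ch$. The second bound now follows from (3), (4) and Lemma 1. ∎

**3.** We turn to the minimization of $v$ and add one assumption.

B5. $(v'(x)-v'(\bar x))^T(x-\bar x)\ge m\|x-\bar x\|^2$ on $U$, where $m>0$, and $v'(x^*)=0$ for some $x^*\in U$.

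Let $\mathcal P(\gamma,a,b)$ be the class of pairs $(f,p)$, with any $s$, satisfying B1–B3 and B5. Let $\mathcal Q(\gamma)$ be the class of those satisfying B1, B4 and B5. For a class $\mathcal C$ put
$$\mathcal R_k(\mathcal C)=\inf_{\hat x}\ \sup_{(f,p)\in\mathcal C}E\|\hat x-x^*\| ,$$
where $\hat x$ may depend on $f$, on $\xi_1,\dots,\xi_k$, and on independent randomization.

We need two standard tools: stochastic approximation with biased gradients (cf. [7]) and Le Cam's method (see [12, Chapter 2]).

**Lemma 4.** *Let B5 hold, let Π be the projection onto $U$, and put*
$$x^1=0,\qquad x^{i+1}=\Pi\Big(x^i-\frac{2G_i}{m(i+1)}\Big).$$
*Suppose that, given the past, $G_i$ has mean within $B$ of $v'(x^i)$ and second moment at most $W$. Then*
$$E\|x^{k+1}-x^*\|^2\le m^{-2}(B^2+4W/k).$$

Proof. Let $u_i=E\|x^i-x^*\|^2$. Expanding the square and using $2Br\le mr^2+B^2/m$, we obtain
$$u_{i+1}\le\frac{i-1}{i+1}u_i+\frac{2B^2}{m^2(i+1)}+\frac{4W}{m^2(i+1)^2}.$$
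Multiply by $i(i+1)$ and sum over $i\le k$. ∎

Let $e_1$ be the first coordinate vector, and write $H^2=\int(\sqrt{dQ_+}-\sqrt{dQ_-})^2$ for two laws $Q_\pm$.

**Lemma 5.** *Consider two problems whose probability functions on $U$ are*
$$v_\pm(x)=\tfrac12+\tfrac1{20}\|x\|^2\pm R(x),\qquad \|R''\|\le\tfrac1{20},\quad R'(0)=\Delta e_1,\quad 0<\Delta<\tfrac1{20}.$$

1) *Both satisfy B5 with $m=1/20$. Moreover, $\|x_\pm^*\|\le20\Delta$ and $\mp e_1^Tx^*_\pm\ge2\Delta$.*

2) *Suppose that the data are $k$ successive observations and that, given the past and the randomization, the two laws of each observation satisfy $H^2\le1/(4k)$. Then every rule for guessing the sign errs with probability at least $1/4$ in one of the problems. Every estimate has $E\|\hat x-x^*\|\ge\Delta/2$ in one of them.*

Proof. The eigenvalues of $v''_\pm$ lie in $[1/20,3/20]$. The minimum point $x^*$ of $v_\pm$ on $U$ satisfies $v_\pm'(x^*)^Tx^*\le0$. Hence
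$$\|x^*\|^2/20\le\mp\Delta\, e_1^Tx^*,$$
so $\|x^*\|\le20\Delta<1$ and $v'_\pm(x^*)=0$. It follows that $\Delta\le3\|x^*\|/20$. Substituting this in the last display gives $\mp e_1^Tx^*\ge20\Delta/9$.

Each observation has conditional affinity $\int\sqrt{dQ_+dQ_-}\ge1-1/(8k)$. Integrating out the observations from last to first shows that the full data have affinity at least $7/8$. Their total variation distance is therefore at most $1/2$, which proves the assertion about guessing. Finally, guess the sign whose minimum point is nearer to $\hat x$. A wrong guess implies an error of at least $2\Delta$. ∎

From now on $m\le1/20$ and $L\ge L_0$, where $L_0$ depends only on $n$ and the exponents. These restrictions are needed only for the lower bounds. The sign $\asymp$ means equality up to constant factors for all large $k$.

**Theorem 1.**

1) *For $\gamma>0$, $a\ge2$, $b\ge1$, and ρ given by (2),*
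$$\mathcal R_k(\mathcal P(\gamma,a,b))\asymp k^{-1/(2+\rho)}.$$

2) *For $\gamma>1$,*
$$\mathcal R_k(\mathcal Q(\gamma))\asymp k^{-3/7}.$$

Proof. For the upper bounds, apply Lemma 4 with $G_i=\Phi'(x^i)$ computed from $\xi_i$. Take Φ from Lemma 2 with $\varepsilon=k^{-1/(2+\rho)}$, or from Lemma 3 with $h=k^{-1/7}$.

For the lower bounds, fix a $C^\infty$ distribution function $F$ with compactly supported density such that
$$F(u)=\tfrac12+\tfrac u{20}\qquad(|u|\le8).$$
Fix also an odd $\psi\in C^\infty$, supported in $(-1,1)$, with $\psi'(0)=1$. In all the examples $\xi=(\eta,\zeta)$ with $|\zeta|\le1$, and $c>0$ is a sufficiently small constant. The constants $C$ in the examples do not depend on $c$, $L$ or $m$.

*First example.* This is the usual local perturbation, as in [3]. Let $N\ge2$ and $h=k^{-1/(2N-1)}$. Put
$$f(x,\xi)=\eta-\zeta x_1-\|x\|^2,\qquad p_\pm(u,z)=\tfrac12\big[F'(u)\pm czh^{N-1}\psi'(u/h)\big],\quad |z|\le1 .$$
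Then ζ is uniform on $[-1,1]$, and B1 holds for every γ. With $\tau=t+\|x\|^2$,
$$w_\pm(x,t)=EF(\tau+\zeta x_1)\pm ch^NE\Big[\zeta\,\psi\Big(\frac{\tau+\zeta x_1}h\Big)\Big].$$
By (H), $\|w_\pm\|_N\le C$ jointly in $(x,t)$. The functions $v_\pm$ have the form required in Lemma 5, with $\|R''\|\le Cc$ and $\Delta=ch^{N-1}/3$. Also,
$$H^2\le\int\frac{(p_+-p_-)^2}{p_++p_-}\le Cc^2h^{2N-1}=\frac{Cc^2}k .$$
Lemma 5 gives a lower bound of order $k^{-(N-1)/(2N-1)}$. Taking $N=4$ proves 2). Taking $N=\max(a,b)$ proves 1) when $\rho=\rho_1$.

*Second example.* Let $\rho_2>\rho_1$ and put $\mu=\min(\gamma,a/b)$. Since $\rho_2\le(2-\gamma)/(a-1)$, we have $\gamma<2\le a$. Also $\mu\le1$, for otherwise $\gamma>1$ and $a>b$, which would give $\rho_2<\rho_1$. Put
$$\varepsilon=k^{-1/(2+\rho_2)},\qquad \delta=\varepsilon^{1/(a-1)},\qquad r=\delta^\mu,\qquad\theta=c\,\delta^{a-\gamma}.$$
Then
$$\delta\le r,\qquad\delta^\gamma\le r,\qquad\delta^a\le r^b.\tag{10}$$

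We give each path near level zero an oscillation as large as B1 permits, with a random sign that is almost balanced. Define
$$T(x_1,z,\tau)=\tau+cz\,\delta^\gamma\psi(x_1/\delta)\,\psi'(\tau/r),\qquad|z|\le1.$$
By (10), $T'_\tau\in[1/2,3/2]$. As a function of τ, $T$ is the identity outside $[-r,r]$ and maps this interval onto itself. Let $S(x_1)$ solve $T(x_1,\zeta,S)=\eta$, and put
$$f(x,\xi)=S(x_1)-\|x\|^2,\qquad p_\pm(u,z)=\tfrac12F'(u)\big(1\pm\theta z\,1\{|u|\le r\}\big).$$
The function $f$ is the same in both problems.

To check B1, write $S(x_1)=\eta+\delta^\gamma\omega(x_1/\delta)$. Then $\omega=\omega(y)$ solves
$$\omega+c\zeta\,\psi(y)\,\psi'\big(\eta/r+(\delta^\gamma/r)\,\omega\big)=0 .$$
The derivative of the left side in ω is at least $1/2$. Each of its partial derivatives of positive order in $(y,\omega)$ is bounded uniformly in ξ and $k$. By implicit differentiation, ω and each of its derivatives are uniformly bounded. Now (H) gives B1.

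Next, $w_\pm(x,t)=P_\pm\{\eta<T(x_1,\zeta,\tau)\}$ with $\tau=t+\|x\|^2$, and η has distribution function $F$ in both problems. For $|\tau|<r$, both τ and $T$ lie in $[-r,r]$, where $p_\pm=(1\pm\theta z)/40$. For $|\tau|\ge r$ we have $T=\tau$. In either case
$$w_\pm(x,t)=F(\tau)+\int_{-1}^1\frac{1\pm\theta z}{40}\,(T-\tau)\,dz=F(\tau)\pm\frac{c^2}{60}\,\delta^a\psi(x_1/\delta)\,\psi'(\tau/r).$$
By (10), the derivatives of order $j$ of the last term are $O(c^2r^{b-j})$ in $t$ and $O(c^2\delta^{a-j})$ in $x$. Thus B2 and B3 hold. In Lemma 5 we have $\|R''\|\le Cc^2$ and $\Delta=c^2\varepsilon/60$. Finally,
$$H^2\le Cr\theta^2=Cc^2\delta^{\mu+2a-2\gamma}=Cc^2\varepsilon^{2+\rho_2}=Cc^2/k .$$
Lemma 5 gives a lower bound of order ε. ∎

**4.** The estimate (8) compares values of one path at different points. We now show that such comparisons are necessary.

A *one-point method* chooses a point of $V$ for each $i=1,\dots,k$, adaptively and possibly at random. It receives $f(\cdot,\xi_i)$ and $f'_x(\cdot,\xi_i)$ at that point and has no other information about the problem. A *two-point method* chooses two points for each $\xi_i$. Stochastic gradient methods that use each summand of (1) once, with arbitrary kernels and data-dependent smoothing constants, are one-point methods.

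**Theorem 2.** *Let $1<\gamma\le a<b$ and*
$$\rho_0=\frac a{b(a-1)}.$$
*On $\mathcal P(\gamma,a,b)$, the minimax error of one-point methods has exact order $k^{-1/(2+\rho_0)}$. That of two-point methods has exact order $k^{-1/(2+\rho)}$, and $\rho<\rho_0$.*

For example, if $\gamma=a=2$ and $b=3$, the two orders are $k^{-3/8}$ and $k^{-2/5}$.

Proof. The inequality $\rho<\rho_0$ follows from (7). Let $Z,\bar Z$ be independent and uniform on $U$, and let $|U|$ be the volume of $U$.

*Two points.* In the notation of (8), draw an independent index $j$ with probability $q_j=\kappa_j/\sum_i\kappa_i$, as in [13]. Put $X=x-\delta Z$ and
$$G=|U|K(Z)\Big\{\varphi'_{h_0}(X)+\frac{|U|K(\bar Z)}{q_j}\big[d_j'(X)-d_j'(X-\delta_j\bar Z)\big]\Big\}.$$
Then $EG=E\Phi'(x)$. By Lemma 1 and (9),
$$E\|G\|^2\le Ch_0^{-1}+C\Big(\sum_j\kappa_j\Big)^2\le C\varepsilon^{-\rho}.$$
Lemma 4 with $\varepsilon=k^{-1/(2+\rho)}$ gives the upper bound, and Theorem 1 gives the lower bound.

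*One point.* Put $\varepsilon=k^{-1/(2+\rho_0)}$ and define δ and $g$ by (5), so that $g=\varepsilon^{\rho_0}\ge\delta$. The vector $G=|U|K(Z)\varphi_g'(x-\delta Z)$ has bias at most $C\varepsilon$ by (6), and second moment at most $C/g$ by Lemma 1. Lemma 4 gives the upper bound.

For the lower bound, let η have distribution function $F$. Let ζ be independent of η with density $\pi^2$, where the function π is smooth, even, positive on $(-1,1)$ and zero elsewhere. Define
$$T_\pm(x_1,\tau)=\tau\pm c\,\delta^a\psi(x_1/\delta)\,\psi'(\tau/g),$$
$$T_\pm(x_1,S(x_1))=\eta-\zeta x_1,\qquad f_\pm(x,\xi)=S(x_1)-\|x\|^2.\tag{11}$$
Here $S=\eta-\zeta x_1+\delta^a\omega(x_1/\delta)$, where $\omega(y)$ solves
$$\omega\pm c\,\psi(y)\,\psi'\big(\eta/g-\zeta(\delta/g)y+(\delta^a/g)\omega\big)=0 .$$
Since $\delta\le g$, implicit differentiation as before gives B1 with exponent $a$, and hence with exponent γ. With $\tau=t+\|x\|^2$, the linearity of $F$ on $[-8,8]$ gives
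$$w_\pm(x,t)=EF(\tau+\zeta x_1)\pm\frac c{20}\,\delta^a\psi(x_1/\delta)\,\psi'(\tau/g).\tag{12}$$
Thus B2 and B3 hold. In Lemma 5 we have $\|R''\|\le Cc$ and $\Delta=c\varepsilon/20$.

An observation at any $x\in V$ is equivalent to the pair $(S,D)$, where $D=-dS/dx_1$. Writing $T=T_\pm$ and differentiating (11), we get
$$\eta-\zeta x_1=T(x_1,S),\qquad \zeta=T'_\tau D-T'_{x_1}.$$
The Jacobian of this change of variables is $(T'_\tau)^2$. So the density of $(S,D)$ at $(\tau,d)$ is
$$(T'_\tau)^2F'(T+zx_1)\,\pi^2(z),\qquad z=T'_\tau d-T'_{x_1}.$$
For $|\tau|\ge g$ it does not depend on the sign. For $|\tau|<g$ its square root is $20^{-1/2}\,T'_\tau\,\pi(z)$. Since
$$|T'_\tau-1|+|T'_{x_1}|\le Cc\,\delta^{a-1}=Cc\,\varepsilon,$$
this square root vanishes for $|d|>3$ and differs from $20^{-1/2}\pi(d)$ by at most $Cc\varepsilon$. Consequently
$$H^2\le Cc^2g\varepsilon^2=Cc^2/k$$
uniformly in $x$. Lemma 5 completes the proof. ∎

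**5.** Minimizing (1) uses each realization at many points, so Theorem 2 does not apply to it directly. Nevertheless, the same loss occurs.

**Theorem 3.** *Let $n=1$. Let $M$ be any fixed $C^2$ function, not necessarily monotone, equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. Let $h_k\in(0,1]$ be nonrandom, and let $x_k^*$ be a measurable global minimum point of (1) on $U$. Then, for some $c_1>0$ and all large $k$,*
$$\sup_{\mathcal C}E|x_k^*-x^*|\ge c_1\varepsilon$$
*in each of the following cases:*

1) *$\mathcal C=\mathcal P(\gamma,a,b)$, $1<\gamma\le a<b$, and $\varepsilon=k^{-1/(2+\rho_0)}$;*

2) *$\mathcal C=\mathcal Q(\gamma)$, $1<\gamma\le2$, and $\varepsilon=k^{-2/5}$.*

Proof. In case 1) we use the pair of problems (11).

In case 2) we keep the same η and ζ, put $g=k^{-1/5}$, and define $f=f_\pm$ on $V$ by
$$f\pm cg^2x\,\psi'(f/g)=\eta-\zeta x-x^2 .$$
The derivative of the left side in $f$ is at least $1/2$, and its first and second partial derivatives in $(x,f)$ are bounded. Hence $f'_x$ and $f''_{xx}$ are bounded, and B1 holds. Further,
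$$w_\pm(x,t)=EF(t+x^2+\zeta x)\pm\frac c{20}\,g^2x\,\psi'(t/g).\tag{13}$$
So B4 holds, and part 1) of Lemma 5 applies with $\Delta=c\varepsilon/20$. At $x=0$ we have
$$(f,f'_x)=\big(\eta,\ -\zeta\mp cg^2\psi'(\eta/g)\big).$$
The two laws of this pair satisfy $H^2\le Cc^2g^5=Cc^2/k$.

In both cases, therefore, part 2) of Lemma 5 applies to any guess based on $v_k'(0)$. Write $h=h_k$. We consider two ranges of $h$, separated by a large constant $B$.

*The range $kh^3\ge B$.* By the identity in (3) and by (12) or (13), $Ev_k''\ge1/20$ on $U$ if $c$ is small enough, depending on $M$. The function $\varphi_h''$ is bounded by $Ch^{-2}$ and vanishes unless $|f|\le h$. Hence $\operatorname{var}v_k''(x)\le C/(kh^3)\le C/B$. By Markov's inequality, we can fix $B$ so that, in either problem, with probability at least $7/8$,
$$\int_{-21\Delta}^{21\Delta}|v_k''-Ev_k''|\,dx<\frac\Delta{20}.\tag{14}$$

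Suppose that (14) holds and $|x_k^*-x^*_\pm|<\Delta$. By Lemma 5, $\Delta<\mp x_k^*<21\Delta$. For large $k$ this point is interior to $U$, so $v_k'(x_k^*)=0$. Then $v_k'(0)=-\int_0^{x_k^*}v_k''\,dx$ has the sign $\pm$, that is, it identifies the problem. By Lemma 5, correct identification has probability at most $3/4$ in one of the problems. In that problem $P\{|x_k^*-x^*|\ge\Delta\}\ge1/8$.

*The range $kh^3<B$.* Take $f=\eta-\zeta x-x^2$. This problem belongs to both classes, has $x^*=0$, and satisfies $Ev_k(x)-Ev_k(0)=x^2/20$ on $U$.

Put $u=8(B/k)^{1/3}\ge8h$. The variable $\varphi_h(u)-\varphi_h(0)$ is bounded and has mean $u^2/20$. It equals 1 when $\zeta>1/2$ and $h<\eta<u/2-h$, so its variance is at least $u/C$ for large $k$. Since $ku^3$ is constant and $ku\to\infty$, the Berry–Esseen theorem gives, for large $k$,
$$P\{v_k(u)<v_k(0)-u^2\}\ge c_2>0 .\tag{15}$$

It remains to show that $v_k$ does not fall this low near zero. For $x,\bar x\in U$ with $|x-\bar x|\le r$,
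$$|\varphi_h(\bar x)-\varphi_h(x)|\le Y(x,r):=C\min(1,r/h)\,1\{|f(x,\xi)|\le h+3r\},$$
where $0\le Y\le C$ and $EY\le Cr$. At each point $x=j/k$ of $[-\varepsilon,\varepsilon]$, apply Bernstein's inequality to the sample means of $\varphi_h(x)-\varphi_h(0)$ and of $Y(x,1/k)$. These variables have second moments at most $C\varepsilon$ and $C/k$, respectively. A union bound shows that, with probability tending to one,
$$\sup_{|x|\le\varepsilon}|v_k(x)-v_k(0)|\le C\Big(\varepsilon^2+\sqrt{\frac{\varepsilon\log k}k}+\frac{\log k}k\Big).$$
Since $\rho_0\le2/b<1$, in both cases ε is smaller than $k^{-1/3}$ by a power of $k$. The right side is therefore $o(u^2)$. Together with (15), this gives $P\{|x_k^*|>\varepsilon\}\ge c_2/2$ for large $k$. ∎

## REFERENCES

1. *Tamm, E.* Proc. Estonian Acad. Sci. Phys. Math., 1992, 41, 4, 248–252.
2. *Kim, J., Pollard, D.* Ann. Statist., 1990, 18, 191–219.
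3. *Horowitz, J. L.* Econometrica, 1992, 60, 505–531; Econometric Theory, 1993, 9, 1–18.
4. *Feng, H., Ning, Y., Zhao, J.* Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. arXiv:1905.10888.
5. *Andrieu, L., Cohen, G., Vázquez-Abad, F. J.* Stochastic programming with probability constraints. arXiv:0708.0281.
6. *Ermoliev, Yu. M., Norkin, V. I., Wets, R. J.-B.* SIAM J. Control Optim., 1995, 33, 149–167.
7. *Polyak, B. T., Tsybakov, A. B.* Problems Inform. Transmission, 1990, 26, 126–133.
8. *Cao, H., Hu, J.-Q., Hu, M., Wang, Q.* Beyond classical minimax rates: quantum sampling in gradient-based simulation optimization. arXiv:2611.32004.
9. *Smolyak, S. A.* Dokl. Akad. Nauk SSSR, 1963, 148, 1042–1045.
10. *Giles, M. B.* Oper. Res., 2008, 56, 607–617.
11. *Gordon, W. J.* SIAM J. Numer. Anal., 1971, 8, 158–177.
12. *Tsybakov, A. B.* Introduction to Nonparametric Estimation. New York, Springer, 2009.
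13. *Rhee, C.-H., Glynn, P. W.* Oper. Res., 2015, 63, 1026–1043.

## SUMMARY

The minimax rate for estimating the minimum point of $v(x)=P\{f(x,\xi)<0\}$ from $k$ realizations is determined in fixed dimension. It is assumed that $v$ is strongly convex on a known ball and that the paths, the function $v$ and the distribution functions of $f(x,\xi)$ obey uniform Hölder bounds of orders $\gamma>0$, $a\ge2$ and $b\ge1$. For $b>a$, the rate $k^{-(b-1)/(2b-1)}$ is attainable exactly when $\gamma\ge1+(b-a)/(2b(b-1))$. For $1<\gamma\le a<b$, two evaluations of $(f,f'_x)$ per realization give the optimal rate and one does not. Under a uniform version of Tamm's mixed-derivative assumption, with $\gamma>1$, the optimal rate is $k^{-3/7}$.
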